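# THE CUTTING STOCK PROBLEM AND GREATEST COMMON DIVISORS

Claude

*Autonomous unpublished manuscript*

We study cutting stock problems in which every ordered length divides the stock length. Marcotte proved that such a problem has the integer round-up property if, among any three lengths, one divides another. We prove that it is enough that, among any three lengths, the greatest common divisor of some two divides the third. Relations of the form "the greatest common divisor of certain lengths divides another length" guarantee the property only if they imply this condition. More generally, suppose that among any $d+1$ lengths the greatest common divisor of some $d$ divides the remaining one. Then the property holds as soon as the stock length is at least $(1+o(1))d$ times the least common multiple of the lengths (as $d\to\infty$), however many lengths there are. This factor cannot be taken smaller than $d-1$.

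*Key words:* Cutting Stock Problem, Knapsack Polyhedron, Integer Rounding, Greatest Common Divisor, Zero-Sum Sequence.

## 1. Introduction

Let $a=(a_1,\ldots,a_n)$ be a vector of positive integers, called *lengths*, and let $b\ge\max_i a_i$ be an integer, the length of a stock roll. Let $M$ be the matrix whose rows are the maximal elements of $\{x\in\mathbb Z^n_+\mid ax\le b\}$. An *order* $w\in\mathbb Z^n_+$ consists of $w_i$ pieces of length $a_i$ for each $i$. The least number of rolls from which it can be cut is the optimal value of

$$\begin{array}{ll}\min & 1\cdot y\\ \text{s.t.} & yM\ge w,\\ & y\ge0,\ y\text{ integral.}\end{array}\tag{CS}$$

Following Marcotte (1985), we denote this cutting stock problem by $(a_1,\ldots,a_n:b)$, or by $(a:b)$. It has the *integer round-up* (IRU) *property* if, for every $w$, its optimal value is obtained by rounding up that of its linear relaxation. By a theorem of Baum and Trotter (1981), this is equivalent to the integral decomposition property of the knapsack polyhedron $\operatorname{conv}\{x\in\mathbb Z^n_+\mid ax\le b\}$.

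We call $(a:b)$ *divisible* if $a_i\mid b$ for every $i$. The linear relaxation then has value $aw/b$, so the IRU property says that every order of total length at most $kb$ can be cut from $k$ rolls. The gap between the two optimal values is unbounded for general problems (OpenAI (2026)), and at most $4/3$ for divisible ones (Martinovic (2022)).

Marcotte (1985, Theorem 5.1) proved that a divisible problem has the IRU property if its lengths form two divisibility chains. By Dilworth's theorem, this means that among any three lengths, one divides another. The problem $(6,10,15:30)$ shows that three incomparable lengths can destroy the property. Yet $(4,6,9:36)$, whose lengths are just as incomparable, turns out to have it. What separates these two problems? We shall see that the answer lies in the greatest common divisors of the lengths.

We say that $a$ has *breadth at most $d$* if among any $d+1$ lengths there is one which is a multiple of the greatest common divisor of the other $d$. The least such $d\ge1$ is the *breadth* of $a$; the term comes from lattice theory. The breadth is at most $d$ if the lengths form $d$ chains. It is also at most $d$ if only $d$ primes divide the lengths: choose for each prime a length in which its exponent is least, and one of the $d+1$ lengths is left over. Pairwise coprime lengths have breadth at most 2. So does $(6,14,15,35)$, which is of none of these three kinds for $d=2$.

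Our main result, proved in Section 3 after the lemmas of Section 2, is that *every divisible problem of breadth at most 2 has the IRU property*. In particular, a divisible problem has the property whenever $b$ has at most two prime factors, although its lengths may then require arbitrarily many chains. Section 4 shows that neither statement can be improved in its own terms.

Section 5 deals with divisible problems of breadth at most $d$. Write $L=\operatorname{lcm}(a_1,\ldots,a_n)$ and $b=cL$. We prove that the IRU property holds for $c\ge d+O(d\log\log d/\log d)$, and that it can fail for $c=d-2$. When no prime smaller than $d^2$ divides $L$, it holds for all $c\ge d-1$.

Divisible problems have also been studied in algebra, where the knapsack polyhedron is called a rectangular simplex (Bruns and Gubeladze (1999)). The IRU property says that the $b$-th Veronese subring of the polynomial ring with weights $1,a_1,\ldots,a_n$ is generated in degree one. In this language, the example $(6,10,15:30)$ is due to Delorme (1975). The property holds when $c\ge n-1$, by Ewald and Wessels (1991) and Bruns, Gubeladze and Trung (1997). Muller and Paemurru (2025) showed that this bound is sharp, improved it for vectors which can be shortened by certain elementary operations, and proved the property for pairwise coprime lengths; see also Adeyemo, Bunnett and Levicán-Santibáñez (2025). Our main result contains both the theorem on two chains and the theorem on pairwise coprime lengths. In Section 5 the breadth, which may be far smaller than $n$, takes the place of $n$.

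The proofs use zero-sum sequences. The *mass* defined below is essentially the cross number (see Krause and Zahlten (1991)), and zero-sums of mass at most 1 were studied by Lemke and Kleitman (1989). The merging of terms in Lemma 2.3(b) is the method of Girard (2009) and He (2014). The case of two prime factors can also be deduced in a few lines from He's determination of the little cross number of a cyclic group of order $p^\alpha q^\beta$. Those results depend on the primes involved, whereas breadth 2 allows any number of primes.

## 2. Preliminary lemmas

A *list* is a finite set $S$ of items. Each item $t$ carries a positive integer $\lambda(t)$, its *denominator*, and an element $\varphi(t)$ of $\mathbb Q/\mathbb Z$ with $\lambda(t)\varphi(t)=0$, its *label*. The *mass* of $S$ is
$$\mu(S)=\sum_{t\in S}\frac1{\lambda(t)},$$
and $\Lambda(S)$ is the least common multiple of its denominators, with $\Lambda(\emptyset)=1$. A list has *breadth at most $d$* if among any $d+1$ of its items there is one whose denominator divides the least common multiple of the other $d$ denominators. A list of breadth at most 1 is a *chain*.

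A *zero-sum* is a nonempty sublist whose labels add up to 0. It is *light* if its mass is at most 1. A list is *reduced* if it contains no light zero-sum. Sublists of a reduced list are reduced, and a reduced list has no denominator equal to 1.

Let $B$ be a common multiple of the lengths. The *list of an order with respect to $B$* has one item for each piece. A piece of length $a_i$ receives the denominator $B/a_i$ and the label $a_i/B+\mathbb Z$. Mass is then total length divided by $B$. The zero-sums are the nonempty sets of pieces whose total length is a multiple of $B$, and the light zero-sums are those of total length exactly $B$. Since $\operatorname{lcm}_{i\in I}(B/a_i)=B/\gcd_{i\in I}a_i$, this list has breadth at most $d$ if $a$ does. Adjoining the length 1 to $a$ does not increase its breadth.

For a positive integer $g$, let $S_g$ be the sublist of items whose denominators are multiples of $g$. Let $S/g$ be the list with the same items as $S$, but with denominators $\lambda(t)/\gcd(\lambda(t),g)$ and labels $g\varphi(t)$. We shall repeatedly use the following pigeonhole fact.

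(Z) *Any $g$ elements of a cyclic group of order $g$ include a nonempty subfamily with sum zero.*

**Lemma 2.1.** *Let $S$ be a list of breadth at most $d$.*

(a) *Every sublist of $S$, and every list $S/g$, has breadth at most $d$.*

(b) *For every positive integer $N$ there are at most $d$ prime powers, none dividing $N$, such that every denominator of $S$ which does not divide $N$ is a multiple of one of them.*

**Proof.** (a) The claim for sublists is clear. Passing to $S/g$ applies a nondecreasing function to the exponent of each prime, so it preserves the relation $\lambda_0\mid\operatorname{lcm}(\lambda_1,\ldots,\lambda_d)$.

(b) A denominator which does not divide $N$ is a multiple of a prime power which does not divide $N$. Choose an inclusionwise minimal set $\{\kappa_1,\ldots,\kappa_m\}$ of such prime powers that accounts for all these denominators. By minimality, for each $i$ some item $t_i$ has a denominator divisible by $\kappa_i$ and by no other $\kappa_j$. Since $\kappa_i$ is a prime power, $\lambda(t_i)$ does not divide the least common multiple of the other $\lambda(t_j)$. Hence $m\le d$. □

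Taking $N=1$, we see that if no denominator is 1, then $S$ is the union of at most $d$ lists $S_p$, where the $p$ are primes dividing $\Lambda(S)$.

**Lemma 2.2.** *Let $S$ be reduced, let $g$ be a positive integer, and suppose that every reduced sublist of $S_g/g$ has mass less than $m$. Then*
$$\mu(S_g)<1+\frac{m-1}{g}.$$

**Proof.** Suppose that $S_g/g$ contains $g$ disjoint light zero-sums. In $S$, each of them has mass at most $1/g$, and the sum of its labels lies in the subgroup of order $g$ of $\mathbb Q/\mathbb Z$. By (Z), the union of some of them is a light zero-sum of $S$, which is impossible.

Thus, by removing at most $g-1$ light zero-sums from $S_g/g$, we reach a reduced list. Therefore $g\mu(S_g)=\mu(S_g/g)<g-1+m$. □

If $g\ge2$ and $S_g$ is nonempty, then $\Lambda(S_g/g)<\Lambda(S)$. Lemma 2.2 is therefore suited to induction on $\Lambda(S)$.

**Lemma 2.3.** *Let $S$ be a reduced list.*

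(a) *If $S$ is a chain, then $\mu(S)<1$.*

(b) *If all prime factors of $\Lambda(S)$ belong to a set of $r\ge1$ primes, then $\mu(S)<2r-1$.*

**Proof.** (a) We use induction on $\Lambda(S)$. If $S$ is nonempty, its least denominator $g$ is at least 2 and $S=S_g$. Apply Lemma 2.2 with $m=1$.

(b) Let $p(\lambda)$ be the least prime factor of $\lambda$, and suppose that $p=p(\lambda)$ items have the same denominator $\lambda$. By (Z), a nonempty subfamily $U$ of these items has a label sum annihilated by $\lambda/p$. Replace all $p$ items by a single item with denominator $\lambda/p$ and with this sum as its label. The mass is unchanged. The new list is reduced, since in a light zero-sum the new item could be replaced by $U$.

We may thus assume that each denominator $\lambda$ occurs at most $p(\lambda)-1$ times. Let $p_1<\cdots<p_r$ be the given primes. Summing over all $\lambda>1$ composed of them, we obtain
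$$\mu(S)<\sum_\lambda\frac{p(\lambda)-1}{\lambda}=\sum_{i=1}^r\ \prod_{j=i+1}^r\frac{p_j}{p_j-1}=:\alpha_r .$$
Here $\alpha_1=1$ and $\alpha_r=1+\alpha_{r-1}+\alpha_{r-1}/(p_r-1)$. Since $p_r\ge2r-1$, induction gives $\alpha_r\le 2r-1$. □

The next lemma lowers by one the mass needed to find a zero-sum, at the price of giving up lightness.

**Lemma 2.4.** *Let $d\ge2$ and $B\ge1$ be integers, and consider the lists of breadth at most $d$ whose denominators divide $B$. Suppose that every reduced list of this kind has mass less than $d+1$. Let $S$ be any list of this kind, and let $j\ge1$ be an integer with $\mu(S)\ge d+j-1$. Then $S$ contains $j$ disjoint zero-sums whose union is not all of $S$.*

**Proof.** We use induction on the pair $(\Lambda(S),j)$, ordered lexicographically. If $j\ge2$, then $\mu(S)\ge d+1$, so $S$ contains a light zero-sum $T$. Apply the induction hypothesis to $S\setminus T$ and $j-1$.

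Let $j=1$. If some item has denominator 1, it is a zero-sum by itself, and it is not all of $S$ because $\mu(S)\ge2$. Otherwise $S$ is the union of at most $d$ lists $S_p$ with $p$ prime, and one of them satisfies $\mu(S_p)\ge1$. For this prime,
$$\mu(S/p)=\mu(S)+(p-1)\mu(S_p)\ge d+p-1,\qquad \Lambda(S/p)=\Lambda(S)/p .$$
By the induction hypothesis, $S/p$ contains $p$ disjoint zero-sums which do not exhaust it. In $S$, their label sums lie in the subgroup of order $p$. By (Z), the union of some of them is a zero-sum of $S$, and it is not all of $S$. □

## 3. Cutting stock problems of the form $(a_1,\ldots,a_n:b)$, where $a_i\mid b$ for every $i$ and $a$ has breadth at most 2

In order to apply Lemma 2.4 with $d=2$, we must bound the mass of a reduced list of breadth at most 2. Lemma 2.2 does this easily when only large primes occur. The proof below shows that a counterexample would have to contain certain small denominators, and that these restrict all the others.

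**Lemma 3.1.** *A reduced list of breadth at most 2 has mass less than 3.*

**Proof.** Let $S$ be a counterexample with $\Lambda(S)$ as small as possible. By Lemmas 2.1(a) and 2.2,
$$\mu(S_g)<1+\frac2g\qquad\text{for every } g\ge2. \tag{3.2}$$
Put $A_g=S\setminus S_g$. For $g\ge2$ we have $\mu(S_g)<2$, hence $\mu(A_g)>1$. By Lemma 2.3(a), $A_g$ is not a chain.

Let $x$ be a denominator of $S$, let $p$ be a prime factor of $x$, and let $u,v$ be denominators of $A_p$. Then $x$ does not divide $\operatorname{lcm}(u,v)$. Since the breadth is at most 2, it follows that
$$u\mid\operatorname{lcm}(v,x)\quad\text{or}\quad v\mid\operatorname{lcm}(u,x). \tag{3.3}$$

(i) *No denominator is a prime power.* If $x$ were a power of $p$, then (3.3) would show that $A_p$ is a chain.

(ii) *The denominator 6 occurs, and so does a denominator $y\in\{10,20\}$.* Suppose that no denominator divides 6. By Lemma 2.1(b), $S$ is the union of at most two lists $S_\kappa$, where the $\kappa$ are distinct prime powers not dividing 6. Then (3.2) gives $\mu(S)<2+\frac24+\frac25<3$, a contradiction. In the same way, if no denominator divides 20, then $\mu(S)<2+\frac23+\frac27<3$. Thus some denominator divides 6 and some denominator divides 20. Neither is 1 or a prime power, which proves (ii).

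(iii) *There are odd denominators $u,v$ with $3\mid u$, $5\nmid u$, $5\mid v$ and $3\nmid v$.* Since $A_2$ is not a chain, there are odd denominators $u,v$, neither dividing the other. By (3.3) with $x=6$ and $p=2$, we may assume that $u\mid\operatorname{lcm}(v,6)$. As $u$ is odd and $u\nmid v$, this forces $3\mid u$ and $3\nmid v$.

In particular $u\nmid\operatorname{lcm}(v,y)$. So (3.3) with $x=y$ and $p=2$ gives $v\mid\operatorname{lcm}(u,y)$. As $v$ is odd and $v\nmid u$, this forces $5\mid v$ and $5\nmid u$.

(iv) *Every denominator is a multiple of 3 or of 5.* Suppose that the denominator $z$ is a multiple of neither. Among $z,u,v$, only $u$ is a multiple of 3 and only $v$ is a multiple of 5. Hence $z\mid\operatorname{lcm}(u,v)$, and $z$ is odd. The same argument applied to $z,6,y$ shows that $z\mid60$. Therefore $z=1$, which is impossible in a reduced list.

(v) *The list $A_3$ is the union of two chains.* Let $u',v'$ be denominators of $A_3$ of the same parity. By (3.3) with $x=6$ and $p=3$, we may assume that $u'\mid\operatorname{lcm}(v',6)$. Since $3\nmid u'$, we get $u'\mid\operatorname{lcm}(v',2)$, and equality of parities gives $u'\mid v'$. So the odd denominators of $A_3$ form a chain, and so do the even ones.

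By (iv), all denominators of $A_3$ are multiples of 5. By (v) and Lemma 2.3(a), every reduced sublist of $A_3/5$ has mass less than 2. Lemma 2.2, applied to $A_3$ with $g=5$ and $m=2$, yields $\mu(A_3)<6/5$. Together with (3.2), this gives
$$\mu(S)=\mu(S_3)+\mu(A_3)<\frac53+\frac65<3 .$$
This contradiction proves the lemma. □

We can now prove a statement which is stronger than the IRU property.

**Theorem 3.4.** *Let $(a:b)$ be divisible, and suppose that among any three lengths the greatest common divisor of some two divides the third. Then every order of total length at least $2b$ contains a set of pieces of total length exactly $b$.*

**Proof.** Let $S$ be the list of the order with respect to $b$. It has breadth at most 2, and $\mu(S)\ge2$. By Lemma 3.1, we may apply Lemma 2.4 with $d=2$, $B=b$ and $j=1$. Hence $S$ contains a zero-sum.

Let $T$ be an inclusionwise minimal zero-sum of $S$. Its mass is a positive integer. If $\mu(T)\ge2$, then Lemma 2.4 yields a zero-sum properly contained in $T$. Therefore $\mu(T)=1$. □

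The bound $2b$ cannot be replaced by $(2-\varepsilon)b$ for any $\varepsilon>0$. Indeed, let $b=6^m$, and take $2^m-1$ pieces of length $3^m$ and $3^m-1$ pieces of length $2^m$. No set of these pieces has total length $b$.

**Theorem 3.5.** *Every divisible problem of breadth at most 2 has the* IRU *property, and its knapsack polyhedron has the integral decomposition property.*

**Proof.** Let $w$ be a nonzero order and let $k=\lceil aw/b\rceil$. Add $kb-aw$ pieces of length 1; the breadth is still at most 2. By Theorem 3.4 we may remove a set of pieces of total length $b$, and do so $k-1$ times. What remains also has total length $b$. Discarding the added pieces, we have cut $w$ from $k$ rolls. □

**Corollary 3.6.** *If $b$ has at most two distinct prime factors, then every divisible problem $(a:b)$ has the* IRU *property.*

Repeated use of Theorem 3.4 also gives the covering counterpart of Theorem 3.5. Under the same hypotheses, an order of total length at least $kb$ can be split into $k$ parts, each of total length at least $b$. By Lemma 4.3 of Reid, Roberts and Vitulli (2003), this has the following algebraic form. If among any three of $\lambda_1,\ldots,\lambda_n$ one divides the least common multiple of the other two, then the integral closure of the ideal $(x_1^{\lambda_1},\ldots,x_n^{\lambda_n})$, in a polynomial ring over a field, is a normal ideal.

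## 4. Divisible cutting stock problems without the rounding property

By a *gcd relation* we mean a statement of the form "$\gcd_{i\in I}a_i$ divides $a_j$", where $I$ is a nonempty set of indices. The relations $a_i\mid a_j$ are a special case. The next theorem, together with Theorem 3.5, shows that a set of gcd relations guarantees the IRU property for divisible problems if and only if it forces the breadth to be at most 2.

**Theorem 4.1.** *Suppose that $a$ has breadth at least 3. Then there is a divisible problem $(a'_1,\ldots,a'_n:30)$ which does not have the* IRU *property and whose lengths satisfy every gcd relation satisfied by $a$.*

**Proof.** We may assume that none of $a_1,a_2,a_3$ is a multiple of the greatest common divisor of the other two. For $l=1,2,3$ choose a prime power $\kappa_l$ which does not divide $a_l$ but divides the other two. Let $(q_1,q_2,q_3)=(2,3,5)$, and let $a'_j$ be the product of those $q_l$ for which $\kappa_l\mid a_j$. If $\gcd_{i\in I}a_i$ divides $a_j$, then any $\kappa_l$ which divides all the $a_i$ with $i\in I$ also divides $a_j$. Hence the same relation holds for $a'$.

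We have $(a'_1,a'_2,a'_3)=(15,10,6)$. The order consisting of one piece of length 15, two of length 10 and four of length 6 has total length 59. If it could be cut from two rolls, one of them would hold pieces of total length exactly 30. Reducing modulo 2, 3 and 5 shows that there is no such set of pieces. □

We next show that the primes 2, 3 and 5 play no special role. The construction is that of Muller and Paemurru (2025, Example 1.25), which generalizes Delorme's example. What we add is that the primes may be prescribed.

**Theorem 4.2.** *Let $p_1,\ldots,p_d$ be distinct primes, with $d\ge3$. There is a vector $a$ of breadth $d$, whose least common multiple $L$ has exactly these prime factors, such that $(a:cL)$ does not have the* IRU *property for any $c\in\{1,\ldots,d-2\}$.*

**Proof.** We first find powers $\lambda_i>1$ of the $p_i$ and integers $0<u_i<\lambda_i$ such that, with $L=\lambda_1\cdots\lambda_d$,
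$$\sum_{i=1}^d u_i\frac{L}{\lambda_i}=L+1. \tag{4.3}$$

Let $\rho>1$ be a power of $p_d$ which is congruent to 1 modulo $(p_1\cdots p_{d-1})^2$. For $i<d$, let $s_i\ge2$ be the exponent of $p_i$ in $\rho-1$, and put $\lambda_i=p_i^{s_i+d}$. Modulo $\lambda_i$, the number $\rho$ generates the group of residues congruent to 1 modulo $p_i^{s_i}$, which has order $p_i^d$. These orders are pairwise coprime. Hence a positive power of $\rho$ can be given any prescribed values in these $d-1$ groups simultaneously.

For $i<d$, put $B_i=\lambda_1\cdots\lambda_{d-1}/\lambda_i$, and choose $0<u_i<p_i^{s_i}$ with $u_iB_i\equiv1\pmod{p_i^{s_i}}$. Let $\lambda_d$ be a positive power of $\rho$ such that $u_iB_i\lambda_d\equiv1\pmod{\lambda_i}$ for every $i<d$. Finally, let $0<u_d<\lambda_d$ be the inverse of $L/\lambda_d$ modulo $\lambda_d$.

The left side of (4.3) is now congruent to 1 modulo every $\lambda_i$, hence modulo $L$, and it exceeds 1. It is less than $2L$, because $u_d/\lambda_d<1$ and $u_i/\lambda_i<p_i^{-d}<1/(d-1)$ for $i<d$. This proves (4.3).

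Take $a=(L/\lambda_1,\ldots,L/\lambda_d,1,L)$. Its breadth is at most $d$ because only $d$ primes occur, and its first $d$ entries show that the breadth is exactly $d$. Let $W$ consist of $\lambda_i-u_i$ pieces of length $L/\lambda_i$ for each $i$, together with one piece of length 1. By (4.3), $W$ has total length $(d-1)L$.

Suppose that a subset of $W$ has total length divisible by $L$. Let it contain $x_i$ pieces of length $L/\lambda_i$ and $\varepsilon\in\{0,1\}$ pieces of length 1. Then $x_i\equiv-\varepsilon u_i\pmod{\lambda_i}$, so $x_i=\varepsilon(\lambda_i-u_i)$ for every $i$. Thus the subset is empty or is all of $W$.

Now let $c\le d-2$. Choose $k$ with $kc\ge d-1$, and add $kc-d+1$ pieces of length $L$ to $W$. The resulting order has total length $kcL$. If it could be cut from $k$ rolls of length $cL$, no roll would have any waste. The part of $W$ in each roll would then have total length divisible by $L$, so all of $W$ would lie in one roll. This is impossible, since $(d-1)L>cL$. □

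Combining Corollary 3.6 with the case $d=3$ of Theorem 4.2, we obtain the following.

**Corollary 4.4.** *Let $\Pi$ be a set of primes. Every divisible problem whose stock length has all its prime factors in $\Pi$ has the* IRU *property if and only if $|\Pi|\le2$.*

## 5. Cutting stock problems of the form $(a_1,\ldots,a_n:cL)$, where $L=\operatorname{lcm}(a_1,\ldots,a_n)$

Throughout this section $d\ge2$, and $c$ is a positive integer. Let $c(d)$ be the least positive integer such that $(a:cL)$ has the IRU property whenever $c\ge c(d)$ and $a$ has breadth at most $d$. Theorem 3.5 says that $c(2)=1$. Since $n$ is not bounded in terms of $d$, it is not obvious that $c(d)$ is finite for larger $d$. We write $\pi(K)$ for the number of primes not exceeding $K$.

**Lemma 5.1.** *Let $K\ge2$ be an integer, and let $\sigma$ be the sum of the reciprocals of the $d$ smallest prime powers greater than $K$. Suppose that $\sigma<1$, and put*
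$$C=\frac{d+2\pi(K)-2}{1-\sigma}.$$
*Then every reduced list of breadth at most $d$ has mass less than $C+1$.*

**Proof.** We use induction on $\Lambda(S)$. Let $N=\operatorname{lcm}(1,2,\ldots,K)$. By Lemma 2.3(b), the items whose denominators divide $N$ have mass less than $2\pi(K)-1$.

By Lemma 2.1(b), the other items lie in at most $d$ lists $S_\kappa$, where the $\kappa$ are distinct prime powers greater than $K$. The induction hypothesis and Lemma 2.2 give $\mu(S_\kappa)<1+C/\kappa$. Therefore
$$\mu(S)<2\pi(K)-1+d+C\sigma=C+1. \qquad\square$$

**Theorem 5.2.** *For every $d\ge2$ we have $d-1\le c(d)\le6d-4$. Moreover, as $d\to\infty$,*
$$c(d)\le d+O\!\left(\frac{d\log\log d}{\log d}\right).$$

**Proof.** The lower bound is trivial for $d=2$, and follows from Theorem 4.2 for $d\ge3$.

Let $a$ have breadth at most $d$, let $C$ be as in Lemma 5.1, and let $c\ge C$. Take an order of total length at most $kcL$, add pieces of length 1 until its total length is $kcL$, and form its list with respect to $L$. Remove light zero-sums, that is, sets of pieces of total length $L$, for as long as possible. The remaining list is reduced. Its mass is an integer less than $C+1$, hence at most $c$, so its pieces fit into one roll.

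The unused length of each of the $k$ rolls is now a multiple of $L$, and the removed sets fill it exactly. Thus $(a:cL)$ has the IRU property, and $c(d)\le\lceil C\rceil$.

For $K=2d$ we have $\sigma<1/2$ and $\pi(K)\le d$, so $C\le6d-4$. For $K=d$ with $d$ large, Chebyshev's bound gives $\pi(K)=O(d/\log d)$. By Mertens' theorem, the reciprocals of the prime powers up to $x$ add up to $\log\log x+\text{const}+O(1/\log x)$. Summing over prime powers $\kappa$, we obtain
$$\sigma\le\sum_{d<\kappa\le d\log d}\frac1\kappa+\frac{d}{d\log d}=O\!\left(\frac{\log\log d}{\log d}\right).$$
The asymptotic bound follows. □

In particular $c(d)/d\to1$. When small primes are absent, the lower bound is the exact answer.

**Theorem 5.3.** *Suppose that $a$ has breadth at most $d$ and that every prime factor of $L$ is at least $d^2$. Then $(a:cL)$ has the* IRU *property for every $c\ge d-1$. For $d\ge3$, the bound $d-1$ is best possible under these hypotheses.*

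**Proof.** Let $S$ be a reduced list of breadth at most $d$ whose denominators divide $L$. It is the union of at most $d$ lists $S_p$, with $p$ a prime and $p\ge d^2$. Induction on $\Lambda(S)$ and Lemma 2.2 give
$$\mu(S)<d\left(1+\frac d{d^2}\right)=d+1 .$$
Hence the hypothesis of Lemma 2.4 holds with $B=L$.

As in the previous proof, complete an order to total length $kcL$ and remove sets of total length $L$ for as long as possible. The remaining list $R$ has integral mass at most $d$. If $\mu(R)\le c$, we place $R$ in one roll.

Otherwise $\mu(R)=d=c+1$, and so $k\ge2$. By Lemma 2.4, $R$ contains a zero-sum $T\ne R$. Both $T$ and $R\setminus T$ have positive integral mass, which is at most $d-1=c$, and we place them in two different rolls. In either case the removed sets fill the rest of the $k$ rolls exactly.

The last assertion follows from Theorem 4.2, applied to $d$ primes which are at least $d^2$. □

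## 6. Conclusion

For divisible problems, the hypothesis that the lengths form two chains can be replaced by the hypothesis that they have breadth at most 2, and gcd relations allow nothing more. For breadth at most $d$, the stock length needed in the worst case is asymptotically $d$ times the least common multiple of the lengths.

The assumption $a_i\mid b$ cannot be dropped from Theorem 3.5. The well-known problem $(4,6,7,9:18)$ has breadth 2. The order $w=(2,2,1,1)$ is half the sum of the patterns $9+9$, $7+7+4$, $6+6+6$ and $6+4+4+4$, so its linear relaxation has value 2. But it cannot be cut from two rolls, since the roll containing the piece of length 9 cannot be filled exactly.

We leave two questions open. The first is whether $c(d)=d-1$ for every $d\ge2$; we have proved this only for $d=2$. The second is whether, for divisible problems of breadth at most 2, an optimal solution of (CS) can be found in time polynomial in the binary encoding of $a$, $b$ and $w$. Theorem 3.5 gives its value at once, but the proof handles the pieces one at a time.
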